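\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\SSR}{\texttt{SSR}}
\newcommand{\SFSR}{\texttt{SFSR}}
\newcommand{\USLP}{\texttt{USLP}}
\newcommand{\Scout}{\texttt{Scout}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Price of Adaptivity in Constrained Best Mixed Arm\\ Identification with a Fixed Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

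\begin{document}
\maketitle

\begin{abstract}
We study constrained best mixed arm identification (CBMAI) with a fixed budget. There are $K$ arms, each with an unknown mean reward and $L$ unknown mean costs, and the learner must find the support of the best feasible mixture. We propose a parameter-free algorithm, Scouted Successive Reject (SSR), which chooses its samples by solving symmetric games on primal--dual pairs of the empirical linear program. Its guaranteed error exponent exceeds the one proved by Tang, Jain, Nayyar and Nuzzo on every instance covered by their theorem. On some instances it exceeds the true exponent of their algorithm by a factor of order $K$. For fixed $L$, we also determine up to constants the price of adaptivity, that is, the factor by which the exponent must fall short of that of the best static allocation chosen with knowledge of the instance. Over instances with condition number at most $\bar\kappa$, this price is $\Theta(\min\{K,\log(2K\bar\kappa)\})$. The condition number involves only the smallest optimal mixing weight and the size of the Lagrange multipliers.
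\end{abstract}

\section{Introduction}

In fixed-budget pure exploration, a learner spends $N$ samples on the arms of a bandit and then commits to an answer \cite{ABM}. A good algorithm errs with probability exponentially small in $N$. Its exponent is usually compared with that of the \emph{static oracle}, which uses the true means to choose the best fixed sampling proportions and then reports the empirical answer. For unconstrained Gaussian best arm identification, a learner that does not know the means loses a factor of order $\log K$ against this oracle \cite{ABM,CL,Degenne}.

Under constraints on average costs, however, the best decision may be a mixture of arms. Tang, Jain, Nayyar and Nuzzo \cite{TJNN} introduced the problem of finding its support when both rewards and costs are unknown, called \emph{constrained best mixed arm identification} (CBMAI). They proved an exponential error bound for their Score Function-based Successive Reject (\SFSR) algorithm. To our knowledge this is the best fixed-budget guarantee for the problem. It can be far from the oracle: a difficulty that concerns a single arm of the support, such as a cost close to its bound, is charged to all $K$ arms.

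In this paper, we show that this loss can be removed on well-conditioned instances, and we determine how the unavoidable loss grows as the conditioning deteriorates.

\medskip\noindent\textbf{Our Algorithm and Contributions.}
Write $1/H^*$ for the oracle exponent and $\kappa$ for the condition number in \eqref{eq:kappa}. As in \cite{TJNN}, the number $L$ of constraints is treated as a constant.
(i) We give the Scouted Successive Reject (\SSR) algorithm. With no knowledge of the instance, it has exponent $\Omega(1/(H^*\log K))$ whenever $\kappa\le K^{\bigO(1)}$. Whatever the value of $\kappa$, it also satisfies the bound of \cite{TJNN} with exponents multiplied by $6/5$ (Theorem~\ref{thm:upper}).
(ii) We prove that the optimal worst-case loss against the oracle, over instances with $\kappa\le\bar\kappa$, is of order $\min\{K,\log(2K\bar\kappa)\}$ (Theorem~\ref{thm:lower}). So with no restriction on $\kappa$, one constraint raises the price of adaptivity from $\log K$ to $K$.
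(iii) We give an instance with $\kappa=1$ on which the exponent of \SSR{} is $\Omega(K)$ times the true exponent of \SFSR{} (Proposition~\ref{prop:example}).

\medskip\noindent\textbf{Related Literature.}
We discuss the closest results and the sources of the ideas we use.

\medskip\noindent\textbf{Best Arm Identification.}
Successive Rejects \cite{ABM} and Sequential Halving \cite{KKS} are the classical fixed-budget algorithms. Sharper analyses of the former appear in \cite{WTP,KK}. Carpentier and Locatelli \cite{CL} showed that a $\log K$ loss is necessary. Worst-case ratios of exponents are studied in \cite{KTH,Degenne,Goldberger}. Our lower bounds use the method of \cite{CL}, in which one arm of a base instance is flipped. The new part is the geometry that forces a loss of order $K$.

\medskip\noindent\textbf{Structured Pure Exploration.}
For linear bandits with a known finite set of candidates, Katz-Samuels et al.\ \cite{KJKJ} halve a design objective in each round and lose a logarithmic factor that depends on the geometry. Their method applies to CBMAI with known costs. With unknown costs the candidate mixtures are unknown too, and we halve a different, primal--dual quantity. Balagopalan et al.\ \cite{FC2FB} convert any fixed-confidence algorithm of sample complexity $A\log(1/\delta)+C$ into a fixed-budget one. Their error bound has the form $\exp(-\Omega(N/(A\log N)))$, which does not give a positive exponent.

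\medskip\noindent\textbf{Constrained Best Arm Identification.}
Fixed-budget identification of the best feasible \emph{deterministic} arm is treated in \cite{FN,MM}. Mixed arms have been studied with fixed \emph{confidence}, under known constraints in \cite{CBJD} and under unknown constraints in \cite{DB,DAB}. The last two papers seek an approximately optimal policy. From \cite{TJNN} we take the model, the score function, the rejection schedule and the argument behind Theorem~\ref{thm:upper}(b).

\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$, and let $\mathcal P_K$ be the probability simplex in $\R^K$. A set in a subscript selects coordinates of a vector or columns of a matrix. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Constants in $\bigO_L(\cdot)$, and the positive constants $c_L,C_L$, depend only on $L$.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Problem Statement.}
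There are $K\ge2$ arms and $L\ge1$ types of cost. A pull of arm $a$ returns a reward with law $\mathcal N(r_a,\sigma_r^2)$ and costs with laws $\mathcal N(c_{l,a},\sigma_c^2)$, $l\in[L]$, all independent. The means of the first $K_0\ge1$ arms are unknown, and those of the others are known. The best mixed arm maximizes $r^Tp$ over $p\in\mathcal P_K$ subject to $cp\le\bar c$.

We replace $r_a$ by $r_a/\sigma_r$ and $c_{l,a}$ by $(c_{l,a}-\bar c_l)/\sigma_c$. From now on, then, $\sigma_r=\sigma_c=1$ and $\bar c=0$. This changes neither the optimal support nor the gaps of \cite{TJNN}. An \emph{instance} is the matrix $\theta\in\R^{(L+1)\times K}$ with columns
\[
\theta_a=(r_a,-c_{1,a},\dots,-c_{L,a})^T .
\]
Whenever we perturb an instance, only its first $K_0$ columns move. With slack variables, the program becomes
\begin{equation}\label{eq:LP}
\max\{\mu^Tx: Ax=b,\ x\ge0\},\qquad
\mu=\begin{pmatrix}r\\0\end{pmatrix},\quad
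A=\begin{pmatrix}c&I_L\\ \mathbf 1^T&0\end{pmatrix},\quad
b=\begin{pmatrix}0\\1\end{pmatrix}. \tag{LP}
\end{equation}
The slack of constraint $l$ is called the \emph{virtual arm} $K+l$. A \emph{basis} is a set $\J\subset[K+L]$ of size $L+1$. It is \emph{feasible} if $A_\J$ is invertible and $A_\J^{-1}b\ge0$, and its \emph{value} is then $\mu_\J^TA_\J^{-1}b$.

An algorithm has a budget $N>K_0$. After at most $N$ pulls it must output the optimal basis $\I^*$, or $\varnothing$ if \eqref{eq:LP} is infeasible.

We regard each unknown arm as having an infinite sequence of observations drawn in advance. For real $n>0$, let $\hat\theta_a(n)$ be the estimate of $\theta_a$ from the first $\lceil n\rceil$ of them. For known arms, $\hat\theta_a(n)=\theta_a$. All parts of our algorithm read the same sequences, and an arm is pulled only when a new observation is needed.

\section{The Scouted Successive Reject (\SSR) Algorithm}

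The algorithm has two stages. First, several \emph{scouts} each propose a basis. Then arms are rejected one at a time, and the proposed arms are protected in the early rounds, when the estimates are poor.

\paragraph{The scout.}
Let $\mathcal Y=\{1\}\times\R_+^L$. For $y=(1,\lambda)\in\mathcal Y$, the Lagrangian of the problem is $y^T\theta p=r^Tp-\lambda^Tcp$.

A scout has a batch size $h$ and keeps a real \emph{credit} $z_a\ge1$ for each unknown arm. At all times it uses
\begin{equation}\label{eq:state}
k_a=\lfloor z_a\rfloor,\qquad \hat\theta_a=\hat\theta_a(k_ah),\qquad
\beta_a=\begin{cases}k_a^{-1/2}&\text{if }k_a<K_0,\\0&\text{otherwise.}\end{cases}
\end{equation}
For known arms, $\hat\theta_a=\theta_a$ and $\beta_a=0$. Arms with $\beta_a=0$ are called \emph{settled}. The number $\beta^Tp$ measures the remaining uncertainty about a mixture $p$. For $\gamma>0$, let
\[
\mathcal C_\gamma=\{(p,y)\in\mathcal P_K\times\mathcal Y:\ \beta^Tp\ge\gamma\|y\|\}.
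\]
This set is compact and convex. If it is nonempty, it contains a pair $(p,y)$ such that
\begin{equation}\label{eq:game}
y^T\hat\theta p'\le (y')^T\hat\theta p\qquad\text{for all }(p',y')\in\mathcal C_\gamma .
\end{equation}
Indeed, the payoff $(y')^T\hat\theta p-y^T\hat\theta p'$ is bilinear and skew-symmetric in the two pairs. By the minimax theorem, the game on $\mathcal C_\gamma\times\mathcal C_\gamma$ has value zero. Viewing a linear program as a symmetric game goes back to Dantzig \cite{Dantzig}. The restriction to $\mathcal C_\gamma$ is what turns the game into a sampling rule.

\begin{algorithm}[ht]
\KwIn{Number of phases $m$; real budget $n>0$}
Set $W=(L+2)K_0$, $h=n/(5mW)$, and $z_a=1$ for all $a\in[K_0]$\;
\For{$u=1$ to $m$}{
 Set $\gamma=2^{-u}$\;
 \For{$4W$ steps}{
  \If{$\mathcal C_\gamma\neq\varnothing$}{
   Find $(p,y)\in\mathcal C_\gamma$ satisfying \eqref{eq:game}\;
   Add $q_a=p_a\beta_a/\beta^Tp$ to $z_a$ for each $a\in[K_0]$, and update \eqref{eq:state}\;
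  }
 }
}
\KwRet an optimal basis of \eqref{eq:LP} for $\hat\theta$ restricted to the settled and virtual arms, or $\varnothing$ if there is none\;
\caption{$\Scout(m,n)$}\label{alg:scout}
\end{algorithm}

Settled arms receive no credit and $q_a\le1$. Hence $z_a<K_0+1$ and $k_a\le K_0$ throughout. Each step is a convex program, and the number of steps does not depend on the budget.

\paragraph{The rejection stage.}
Let $\X$ be the set of remaining arms, virtual ones included. The \emph{intersection value score} \cite{TJNN} of $a\in\X$ is the largest empirical value of an empirically feasible basis $\J$ with $a\in\J\subset\X$. It is $-\infty$ if there is no such basis.

The algorithm accepts an optional input $\bar\kappa\ge1$, whose default value is $1$. Put $M=N-K_0$ and
\begin{equation}\label{eq:schedule}
m_j=2^{j-1}\lceil\log_2(2K\bar\kappa)\rceil,\qquad
\Psi=\sum_{t=1}^{K_0}\frac1{\max(2,t-L)},\qquad
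n_i=\frac{9M}{10\,\Psi\, i}.
\end{equation}
Comparing the sum with an integral gives $\Psi\le\frac{L+1}2+\log K_0$.

\begin{algorithm}[ht]
\KwIn{Budget $N$; means of the known arms; $\bar\kappa$ (default $1$)}
\For{$j=1$ to $\lfloor\log_2K\rfloor$}{
 Set $\J_j=\Scout\big(m_j,\ M/(10j(j+1))\big)$\;
}
Set $\X=[K+L]$\;
\For{$i=K$ down to $2$}{
 Score the arms of $\X$ using $\hat\theta(n_i)$\;
 Let $\mathcal F_i$ be the union of those $\J_j$ with $10j(L+1)\le i$\;
 Remove from $\X$ an arm of lowest score in $\X\setminus\mathcal F_i$\;
}
\KwRet $\X$ if it is a feasible basis for $\hat\theta(n_2)$, and $\varnothing$ otherwise\;
\caption{Scouted Successive Reject (\SSR)}\label{alg:ssr}
\end{algorithm}

Round $i$ starts with $L+i$ arms, of which at most $i/10$ lie in the protected set $\mathcal F_i$.

\begin{proposition}\label{prop:budget}
Algorithm~\ref{alg:ssr} makes at most $N$ pulls.
\end{proposition}
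The proof is in Appendix~\ref{app:budget}.

\section{Analysis}
\subsection{Preliminaries}\label{sec:gaps}

We work under the same assumption as \cite{TJNN}.

\begin{assumption}\label{ass}
The program \eqref{eq:LP} has exactly one optimal solution, and its support $\I^*$ has size $L+1$.
\end{assumption}

Such instances are called \emph{regular}. For a basis $\I$ with $A_\I$ invertible, define the basic solution, the dual solution and the reduced costs by
\[
x_\I=A_\I^{-1}b,\qquad (\lambda^T,v)=\mu_\I^TA_\I^{-1},\qquad G_a=(\lambda^T,v)A_a-\mu_a .
\]
With $y=(1,\lambda)$, we have $G_a=v-y^T\theta_a$ for $a\in[K]$, and $G_{K+l}=\lambda_l$. By the optimality criterion of the simplex method, an instance is regular with optimal basis $\I$ if and only if
\begin{equation}\label{eq:criterion}
\det A_\I\ne0,\qquad x_i>0\ \ (i\in\I),\qquad G_a>0\ \ (a\notin\I).
\end{equation}
For a regular $\theta$, we evaluate these quantities at $\I^*$. We write $p^*$ for the optimal mixture and $y^*=(1,\lambda^*)$ for the dual vector. Let $p_{\min}$ be the smallest positive entry of $p^*$. The \emph{condition number} of $\theta$ is
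\begin{equation}\label{eq:kappa}
\kappa=\frac{\|y^*\|}{p_{\min}}=\frac{\sqrt{1+\|\lambda^*\|^2}}{p_{\min}} .
\end{equation}
It does not change when $\theta$ is multiplied by a positive number. It equals $1$ when the best mixed arm is deterministic.

\paragraph{Hardness.}
Let $\Alt(\theta)$ be the closed set of instances for which \eqref{eq:criterion} fails at $\I^*$. The static oracle exponent is
\begin{equation}\label{eq:oracle}
\frac1{H^*}=\sup_{w\in\mathcal P_{K_0}}\ \inf_{\theta'\in\Alt(\theta)}\ \frac12\sum_{a=1}^{K_0}w_a\|\theta'_a-\theta_a\|^2 .
\end{equation}
This is the usual benchmark \cite{Degenne,Goldberger}. The same formula defines the characteristic time in the fixed-confidence setting \cite{GK}. We will use an explicit substitute for $H^*$. Define
\begin{equation}\label{eq:H}
\rho=\min_{\theta'\in\Alt(\theta)}\|\theta'-\theta\|,\qquad
g_a=\frac{G_a}{\|y^*\|}\quad(a\in[K]),\qquad
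H=\frac{L+2}{\rho^2}+\sum_{a\in[K_0]\setminus\I^*}\frac1{g_a^2}.
\end{equation}
Here $g_a$ is the distance from $\theta_a$ to the optimal supporting hyperplane. The number $\rho$ is a distance to degeneracy, of the kind used in the condition theory of linear programs \cite{CC}. It is positive because $\Alt(\theta)$ is closed. It is finite because we can make two arms identical, with at least one of them in $\I^*$.

For comparison, we recall the gaps of \cite{TJNN}.
\begin{itemize}
\item $\Delta_0$ is the distance from $\theta$ to the instances in which $\I^*$ is not a feasible basis.
\item $\Delta_\J$ is the distance to the instances in which $\I^*$ and $\J$ are both feasible and the value of $\J$ is at least that of $\I^*$.
\item $\Delta_a=\min_{\J\ni a}\Delta_\J$ for $a\in[K+L]$. In increasing order these are $\Delta_{(1)}\le\dots\le\Delta_{(K+L)}$. The first $L+1$ are zero and belong to the arms of $\I^*$.
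\end{itemize}

\begin{proposition}\label{prop:H}
For every regular instance:
\begin{enumerate}
\item[(i)] $\rho=\min\{\Delta_0,\Delta_{(L+2)}\}$, and $g_a\ge\Delta_a$ for $a\in[K_0]\setminus\I^*$;
\item[(ii)] $H^*\ge2/\rho^2$ and $\frac2{L+3}H\le H^*\le98H$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:H}.

\subsection{Upper Bound on the Error Probability of the \SSR{} Algorithm}

Let $\tilde N=(N-K_0)/\big(3(\frac{L+1}2+\log K_0)\big)$, and for $\alpha>0$ put
\[
B(\alpha)=\bigO_L(K)\exp\Big(-\alpha\frac{\tilde N\Delta_0^2}{K}\Big)
+\bigO_L(K^{L+2})\exp\Big(-\alpha\min_{2\le i\le K}\frac{\tilde N\Delta_{(L+i)}^2}{i}\Big).
\]
Theorem~1 of \cite{TJNN} states that \SFSR{} errs with probability at most $B(1)$. Our main result is the following.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds. Let $j$ be the least positive integer with $m_j\ge\log_2(2K\kappa)$. For every $N>K_0$, the output $\X^{\SSR}$ of Algorithm~\ref{alg:ssr} satisfies both
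\begin{align*}
\text{\rm(a)}\qquad \Pr(\X^{\SSR}\ne\I^*)&\le \bigO_L(K^2)\exp\Big(-\frac{N-K_0}{30000\,j^2\,(L+m_j)\,H}\Big),\\
\text{\rm(b)}\qquad \Pr(\X^{\SSR}\ne\I^*)&\le B(6/5).
\end{align*}
\end{theorem}

\begin{proof}[Proof Sketch]
Let $(p^\circ,y^\circ)$ be the optimal pair of the instance that a scout would see if all arms were settled. We track $\Phi=\beta^Tp^\circ/\|y^\circ\|$. While $\gamma\le\Phi\le2\gamma$, this pair is an admissible opponent in \eqref{eq:game}. That forces half of each step's credit onto arms that are in $\I^*$ or have few samples relative to $g_a^{-2}$. These arms can absorb only a limited amount of credit, so $\Phi$ falls below $\gamma$ within one phase. After $\log_2(2K\kappa)$ phases, all arms in the support are settled and the scout returns $\I^*$.

The rejection stage then keeps $\I^*$ until few arms remain, which gives (a). Since only a tenth of the arms are protected, the analysis of \cite{TJNN} still applies and gives (b).
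\end{proof}
The full proof is in Appendix~\ref{app:upper}.

\begin{remark}
(i) If $\kappa\le\bar\kappa$, then $j=1$ and the exponent in (a) is at least $c_L/(H^*\log(2K\bar\kappa))$.

(ii) With the default $\bar\kappa=1$, we have $m_j\le2\log_2(2K\kappa)$ and $j\le2+\log_2\big(1+\frac{\log\kappa}{\log 2K}\big)$. So $j$ is bounded when $\kappa\le K^{\bigO(1)}$, and the exponent is then of order at least $1/(H^*\log K)$.

(iii) The main gain is (a). The smallest gap $\rho$ enters $H$ with coefficient $L+2$, whereas it can enter $B$ with coefficient $K$. The factor $6/5$ in (b) comes only from a sharper chi-squared tail bound, which would also improve the analysis of \SFSR. The purpose of (b) is to show that the earlier guarantee is never lost.

(iv) The scouts use the ratio $\sigma_r/\sigma_c$ through our normalization. The proof of (b) holds whatever bases the scouts propose, so (b) remains true if this ratio is misspecified.
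\end{remark}

\subsection{Lower Bound}

We now ask whether the dependence on $\kappa$ is necessary. In this subsection $K_0=K$. For a sequence $\phi=(\phi_N)$ of algorithms indexed by the budget, define the error exponent
\[
E_\phi(\theta)=\liminf_{N\to\infty}-\frac1N\log\Pr_\theta(\phi_N\text{ errs}).
\]
As in \cite{TJNN}, $\phi$ is \emph{consistent} if its error probability tends to zero on every regular instance and every infeasible instance. \SSR{} is consistent: Theorem~\ref{thm:upper} covers regular instances, and the final test covers the others, because infeasibility persists under small perturbations. Let $\Theta(\bar\kappa)$ be the set of regular instances with $\kappa\le\bar\kappa$. Let \USLP{} be the algorithm that pulls every arm $\lfloor N/K\rfloor$ times and solves the empirical program.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $L\ge1$.
\begin{enumerate}
\item[(i)] For every $\bar\kappa\ge1$,
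\[
\frac{c_L}{\min\{K,\log(2K\bar\kappa)\}}\le
\sup_\phi\inf_{\theta\in\Theta(\bar\kappa)}E_\phi(\theta)H^*(\theta)
\le\frac{C_L}{\min\{K,\log(2K\bar\kappa)\}} .
\]
The left side is achieved by \SSR{} with input $\bar\kappa$ if $\log(2K\bar\kappa)\le K$, and by \USLP{} otherwise.
\item[(ii)] There are regular instances $\theta^1,\dots,\theta^{K-1}$, where $\theta^k$ has $p_{\min}=2^{-k}$ and $\|\lambda^*\|\le1/4$, such that every consistent $\phi$ satisfies
\begin{equation}\label{eq:sum}
\sum_{k=1}^{K-1}E_\phi(\theta^k)H^*(\theta^k)\le C_L .
\end{equation}
\item[(iii)] Inequality \eqref{eq:sum} also holds for a family of $K-1$ regular instances that all have $p_{\min}=1/5$.
\item[(iv)] Take $\bar\kappa=1$, and let $j=j(\theta)$ be as in Theorem~\ref{thm:upper}. For every $c>0$ and all sufficiently large $K$, no $\phi$ satisfies $E_\phi(\theta)H^*(\theta)\ge c/(j(L+m_j))$ on all regular instances.
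\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The $\log K$ part of (i) is the known phenomenon of \cite{CL,Degenne}, and we include its short proof for completeness.

Parts (ii) and (iii) show that both ingredients of $\kappa$ are needed. The price of adaptivity is of order $K$ if we bound only the multipliers, or only the mixing weights. Part (iv) shows that not knowing $\bar\kappa$ has a cost: the factor $j^2$ in Theorem~\ref{thm:upper}(a) cannot be removed, or even replaced by $j$.

\section{Performance on an Explicit Instance}\label{sec:example}

Theorem~\ref{thm:upper} compares guarantees. We now compare the algorithms themselves, including the Lagrangian variant \texttt{SFSR-L} of \cite{TJNN}. Take $L=1$, $K_0=K$, and
\begin{equation}\label{eq:example}
(r_1,c_1)=(1,-K^{-1/2}),\qquad (r_a,c_a)=(0,-1)\quad(2\le a\le K).
\end{equation}
Arm $1$ clearly has the highest reward, but it is only narrowly feasible.

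\begin{proposition}\label{prop:example}
Instance \eqref{eq:example} has $\kappa=1$ and $H<4K$. With the default input,
\[
E_{\SSR}=\Omega\Big(\frac1{K\log K}\Big),\qquad
\max\{E_{\SFSR},E_{\texttt{SFSR-L}}\}\le\frac1{2K^2\log K},\qquad
E_{\USLP}\le\frac1{2K^2}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:example}. In particular, no sharper analysis of \SFSR{} could yield Theorem~\ref{thm:upper}(a).

\section{Conclusions}

For a fixed number of constraints, we have determined the price of adaptivity in fixed-budget CBMAI up to constant factors. It is logarithmic in $K$ on well-conditioned instances and linear in $K$ in the worst case. The \SSR{} algorithm attains the logarithmic price without tuning, and it keeps the earlier guarantee on all regular instances.

Our upper and lower bounds do not match in their dependence on $L$. We have not optimized the numerical constants and have run no experiments, so the advantage in Proposition~\ref{prop:example} is established only for large $K$. Finding the right dependence on $L$ and a scout with small constants are natural next steps.

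\begin{thebibliography}{99}\small
\bibitem{ABM} J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
\bibitem{FC2FB} K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. ICML, 2026. arXiv:2602.03972.
\bibitem{CBJD} E. Carlsson, D. Basu, F. Johansson and D. Dubhashi. Pure exploration in bandits with linear constraints. AISTATS, 2024.
\bibitem{CL} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
\bibitem{CC} D. Cheung and F. Cucker. Solving linear programs with finite precision: I. Condition numbers and random programs. Mathematical Programming 99, 2004.
\bibitem{Dantzig} G. B. Dantzig. A proof of the equivalence of the programming problem and the game problem. In \emph{Activity Analysis of Production and Allocation}, 1951.
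\bibitem{DAB} U. Das, A. Azize and D. Basu. Safely optimal: Pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.
\bibitem{DB} U. Das and D. Basu. Learning to explore with Lagrangians for bandits under unknown linear constraints. arXiv:2410.18844.
\bibitem{Degenne} R. Degenne. On the existence of a complexity in fixed budget bandit identification. COLT, 2023.
\bibitem{FN} F. Z. Faizal and J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768.
\bibitem{GK} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
\bibitem{Goldberger} M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
\bibitem{LUCB} S. Kalyanakrishnan, A. Tewari, P. Auer and P. Stone. PAC subset selection in stochastic multi-armed bandits. ICML, 2012.
\bibitem{KKS} Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
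\bibitem{KJKJ} J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.
\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.
\bibitem{KK} M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051.
\bibitem{KTH} J. Komiyama, T. Tsuchiya and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.
\bibitem{MM} R. Mukherjee and S. Moharir. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007.
\bibitem{TJNN} D. Tang, R. Jain, A. Nayyar and P. Nuzzo. Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090.
\bibitem{WTP} P.-A. Wang, R.-C. Tzeng and A. Proutiere. Best arm identification with fixed budget: A large deviation perspective. NeurIPS, 2023.
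\end{thebibliography}

\appendix

\section{Example of Failure of the \SFSR{} Algorithm}\label{app:example}

We prove Proposition~\ref{prop:example}. The optimal basis is $\I^*=\{1,K+1\}$. For this basis, \eqref{eq:criterion} says that $c_1<0$ and $r_1>r_a$ for all $a\ge2$. Hence $\rho=\min\{K^{-1/2},2^{-1/2}\}=K^{-1/2}$. Also $\kappa=1$ and $g_a=1$ for $a\ge2$, so $H=4K-1$. Theorem~\ref{thm:upper}(a) with $j=1$ gives the claim for \SSR.

In their first round, \SFSR{} and \texttt{SFSR-L} pull each arm $n=\lceil(N-K)/(K\Psi)\rceil$ times, where $\Psi=\sum_{t=1}^{K-1}1/t\ge\log K$. Then \SFSR{} rejects the arm with the lowest intersection value score, and \texttt{SFSR-L} rejects the arm with the largest reduced cost at the empirical optimum.

Consider the event that $0<\hat c_1<0.1$ and every other empirical mean is within $0.1$ of its true value. Its probability is $\exp(-n/(2K)-o(n))$. On this event, each basis $\{1,a\}$ with $2\le a\le K$ is feasible. It puts weight at least $0.9$ on arm $1$ and has value at least $0.8$. The basis $\{1,K+1\}$ is infeasible, so arm $K+1$ has score at most $0.1$. Thus \SFSR{} rejects $K+1\in\I^*$.

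On the same event, an empirical optimal basis has the form $\{1,a\}$, with multiplier $\lambda\ge0.8/1.2$. The reduced cost of arm $K+1$ is $\lambda$, and all others are at most $0.2(1+\lambda)<\lambda$. So \texttt{SFSR-L} also rejects $K+1$. Both exponents are therefore at most $1/(2K^2\Psi)$.

Finally, \USLP{} errs whenever $\hat c_1>0$. This has probability $\exp(-N/(2K^2)-o(N))$. \qed

\section{Proofs of Propositions and Theorems}

\subsection{Auxiliary Results}

For a regular instance $\theta$ and any instance $\theta'$, put
\[
\delta(\theta')=\max_{a\in[K]}\big\|(\theta'-\theta)_{(\I^*\cap[K])\cup\{a\}}\big\| .
\]

\begin{lemma}\label{lem:chi}
A chi-squared variable with $d$ degrees of freedom satisfies $\Pr(\chi_d^2\ge t)\le10^de^{-0.495t}$. Consequently, for $n,t>0$,
\[
\Pr\big(\delta(\hat\theta(n))\ge t\big)\le\bigO_L(K)\,e^{-0.495nt^2}.
\]
\end{lemma}
\begin{proof}
We have $\E e^{0.495\chi_d^2}=(1-0.99)^{-d/2}=10^d$, so the first claim is Markov's inequality. For the second, take a union bound over $a$. Each submatrix in the definition of $\delta$ has at most $(L+1)(L+2)$ random entries, which are independent $\mathcal N(0,1/\lceil n\rceil)$ variables.
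\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
If $\delta(\theta')<\rho$, then $\theta'$ is regular with optimal basis $\I^*$. If $\delta(\theta')\le\rho/7$, then also $\kappa(\theta')\le2\kappa(\theta)$ and $g_a(\theta')\ge g_a(\theta)/2$ for all $a\in[K]$.
\end{lemma}
\begin{proof}
Write $\I=\I^*$. Let $f$ be one of the functions $x_i$ ($i\in\I$) or $G_a$ ($a\notin\I$) of the unknown columns. Then $f=P/D$, where $D=\det A_\I$. For $x_i$, the numerator $P$ is the determinant in Cramer's rule. For $G_a$, it is
\[
P=-\det\begin{pmatrix}A_\I&A_a\\ \mu_\I^T&\mu_a\end{pmatrix}.
\]
By \eqref{eq:criterion}, on the open ball of radius $\rho$ around $\theta$ we have $f>0$, and neither $P$ nor $D$ vanishes. A rank-one change of the instance changes each of these matrices by a matrix of rank at most one. So $P$ and $D$ are affine along every line with a rank-one direction.

The gradient of $f$ has rank at most one. Indeed,
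\[
dx_i=-e_i^TA_\I^{-1}(dA_\I)x_\I,\qquad
dG_a=y^T\Big(\sum_{i\in\I}(A_\I^{-1}A_a)_i\,d\theta_i-d\theta_a\Big),
\]
where $d\theta_i=0$ for known and virtual arms. Both have the form $u^T(d\theta)w$ for some vectors $u,w$.

Take a point at distance $t<\rho$ from $\theta$ where $\nabla f\neq0$, and move from it at unit speed along the line with direction $\nabla f$. On this line $P$ and $D$ are affine and have no zero at distance less than $\rho-t$. So each has logarithmic derivative at most $1/(\rho-t)$ in absolute value at the starting point. Hence $\|\nabla\log f\|\le2/(\rho-t)$. Integrating along a segment gives
\begin{equation}\label{eq:stable}
\big|\log f(\theta'')-\log f(\theta)\big|\le-2\log\big(1-\|\theta''-\theta\|/\rho\big)
\qquad\text{if }\|\theta''-\theta\|<\rho .
\end{equation}

Each $f$ depends only on the columns in $\I$ and at most one other column. Let $\theta''$ agree with $\theta'$ on those columns and with $\theta$ elsewhere. Then $\|\theta''-\theta\|\le\delta(\theta')$, and $P,D$ take the same values at $\theta'$ and $\theta''$. So $\delta(\theta')<\rho$ implies \eqref{eq:criterion} for $\theta'$.

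If $\delta(\theta')\le\rho/7$, then by \eqref{eq:stable} each $f$ changes by a factor of at most $(7/6)^2<\sqrt2$ in either direction. Each multiplier $\lambda_l=G_{K+l}$ is either one of these functions or identically zero. Thus $\|y^*\|$ grows by a factor of at most $\sqrt2$, while $p_{\min}$ and each $G_a$ shrink by a factor of at most $\sqrt2$.
\end{proof}

\begin{lemma}\label{lem:com}
Let $\theta^0$ be regular or infeasible, and suppose that the error probability of $\phi$ at $\theta^0$ tends to zero. For each $k$ in a set $S\subset[K_0]$, let $\theta^k$ be a regular instance that differs from $\theta^0$ only in arm $k$ and has a different correct answer. Then
\[
\sum_{k\in S}\frac{2E_\phi(\theta^k)}{\|\theta^k-\theta^0\|^2}\le1 .
\]
\end{lemma}
\begin{proof}
Let $T_a$ be the number of pulls of arm $a$, and let $\mathrm{kl}$ be the binary relative entropy. For unit-variance Gaussian arms, Lemma~1 of \cite{KCG} states that every event $\mathcal E$ determined by the run satisfies
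\[
\tfrac12\textstyle\sum_a\E_\theta[T_a]\,\|\theta_a-\theta_a'\|^2\ge\mathrm{kl}\big(\Pr_\theta(\mathcal E),\Pr_{\theta'}(\mathcal E)\big).
\]
Let $\mathcal E$ be the event that the output is the correct answer for $\theta^0$. Under $\theta^k$ this event is an error. Since $\mathrm{kl}(s,t)\ge s\log(1/t)-\log2$,
\[
\tfrac12\E_{\theta^0}[T_k]\,\|\theta^k-\theta^0\|^2\ge(1-o(1))\log\frac1{\Pr_{\theta^k}(\phi_N\text{ errs})}-\log2 .
\]
Hence $\liminf_N\E_{\theta^0}[T_k]/N\ge2E_\phi(\theta^k)/\|\theta^k-\theta^0\|^2$. Sum over $k$ and use $\sum_kT_k\le N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:budget}}\label{app:budget}

Define the \emph{demand} of a scout, or of the rejection stage, on an unknown arm $a$ to be the largest argument at which it evaluates $\hat\theta_a(\cdot)$. The number of pulls of $a$ is the ceiling of its largest demand. This is at most one plus the sum of its demands.

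Each step of $\Scout(m,n)$ adds total credit at most one. Its total demand is therefore at most $h(K_0+4mW)\le n$. All scouts together demand at most $\sum_{j\ge1}M/(10j(j+1))=M/10$.

In the rejection stage, order the unknown arms by how long they survive, longest first. The last round $i$ in which the $t$-th arm takes part has at least $t$ arms, so $i\ge\max(2,t-L)$. By \eqref{eq:schedule}, this stage demands at most $9M/10$. The total number of pulls is at most $K_0+M=N$. \qed

\subsection{Proof of Proposition~\ref{prop:H}}\label{app:H}

(i) We have $\Delta_{(L+2)}=\min_{\J\ne\I^*}\Delta_\J$. The sets that define $\Delta_0$ and $\Delta_\J$ for $\J\ne\I^*$ lie in $\Alt(\theta)$. So $\rho\le\min\{\Delta_0,\Delta_{(L+2)}\}$.

For the converse, consider the open ball of radius $\min\{\Delta_0,\Delta_{(L+2)}\}$ around $\theta$. The basis $\I^*$ is feasible throughout this ball. Suppose that $G_a\le0$ at some point of it, for some $a\notin\I^*$. The feasible region of \eqref{eq:LP} is bounded, so a simplex pivot gives a feasible basis $\J\ni a$ whose value is no smaller. This contradicts the definition of $\Delta_\J$. Next write $x_i=P/D$ as in Lemma~\ref{lem:stable}. On the ball, $D$ has constant sign and $x_i\ge0$, so $P$ does not change sign. Since $P$ is affine in each entry, it is harmonic. It is nonzero at the center, so by the mean value property it has no zero in the ball. Thus \eqref{eq:criterion} holds on the ball, and the formula for $\rho$ follows.

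Now let $a\in[K_0]\setminus\I^*$. Moving arm $a$ alone by $g_ay^*/\|y^*\|$ keeps $\I^*$ feasible and makes $G_a=0$. The same pivot shows that $\Delta_a\le g_a$.

(ii) A nearest point of $\Alt(\theta)$ gives $1/H^*\le\rho^2/2$. The move just described shows that the infimum in \eqref{eq:oracle} is at most $w_ag_a^2/2$ for each $a\in[K_0]\setminus\I^*$. As the weights sum to one, $H^*\ge2\sum_{a\in[K_0]\setminus\I^*}g_a^{-2}$. Together these give $H\le(L+3)H^*/2$.

For the other direction, choose $w\in\mathcal P_{K_0}$ with $w_a\ge1/(\rho^2H)$ for $a\in\I^*$ and $w_a\ge1/(g_a^2H)$ otherwise. This is possible by \eqref{eq:H}. Suppose that $\sum_aw_a\|\theta'_a-\theta_a\|^2\le1/(49H)$. Then the arms of $\I^*$ have jointly moved by at most $\rho/7$, and each other arm by at most $g_a/7$.

Move the arms of $\I^*$ first. By Lemma~\ref{lem:stable}, \eqref{eq:criterion} still holds, and each other arm is at distance at least $g_a/2$ from the new hyperplane. Moving the other arms does not change this hyperplane, and none of them reaches it. So $\theta'\notin\Alt(\theta)$, and $1/H^*\ge1/(98H)$. \qed

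\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The main step is the analysis of one scout. The counting in Step~3 is in the spirit of the analyses of UCB-E \cite{ABM} and LUCB \cite{LUCB}.

\begin{lemma}\label{lem:scout}
If $\theta$ is regular and $m\ge\log_2(2K\kappa)$, then
\[
\Pr\big(\Scout(m,n)\ne\I^*\big)\le\bigO_L(K^2)\exp\Big(-\frac n{1500\,mH}\Big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the good event.} Let $\theta^\circ=\hat\theta(K_0h)$. This is well defined even though the scout need not observe it. Put $\tau^2=W/(144H)$. Let $\mathcal G$ be the event that
\[
\delta(\theta^\circ)\le\rho/7\quad\text{and}\quad
\|\hat\theta_a(kh)-\theta_a^\circ\|\le\tau/\sqrt k\ \text{ for all }a\in[K_0],\ k\in[K_0-1].
\]
The vector $\hat\theta_a(kh)-\theta_a^\circ$ has independent centered Gaussian coordinates of variance $1/\lceil kh\rceil-1/\lceil K_0h\rceil\le1/(kh)$. Moreover,
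\[
\frac{K_0h\rho^2}{49}=\frac{n\rho^2}{245\,m(L+2)}\ge\frac n{245\,mH},\qquad h\tau^2=\frac n{720\,mH}.
\]
Since $720/0.495<1500$, Lemma~\ref{lem:chi} and a union bound give $\Pr(\mathcal G^c)\le\bigO_L(K^2)e^{-n/(1500mH)}$.

Assume $\mathcal G$ from now on. By Lemma~\ref{lem:stable}, $\theta^\circ$ is regular with optimal basis $\I^*$. Denote its optimal mixture, dual vector, value, distances and condition number by $p^\circ,y^\circ,v^\circ,g_a^\circ,\kappa^\circ$. Then $g_a^\circ\ge g_a/2$ and $\kappa^\circ\le2\kappa$. Settled arms have $\hat\theta_a=\theta_a^\circ$. So at every step, for all $p\in\mathcal P_K$ and $y\in\mathcal Y$,
\begin{equation}\label{eq:noise}
|y^T(\hat\theta-\theta^\circ)p|\le\tau\|y\|\,\beta^Tp .
\end{equation}
Define $\Phi=\beta^Tp^\circ/\|y^\circ\|$. It is initially at most $1$ and never increases.

\emph{Step 2: one step.} Consider a step that starts with $\gamma\le\Phi\le2\gamma$. Then $(p^\circ,y^\circ)\in\mathcal C_\gamma$, so the scout selects a pair $(p,y)\in\mathcal C_\gamma$ satisfying \eqref{eq:game}. Since $p^\circ$ is feasible for $\theta^\circ$ and $y\in\mathcal Y$, we have $y^T\theta^\circ p^\circ\ge v^\circ$. Using this, and then \eqref{eq:game} and \eqref{eq:noise}, we get
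\begin{align*}
\|y^\circ\|\sum_{a=1}^Kp_ag_a^\circ
&=v^\circ-(y^\circ)^T\theta^\circ p
\le y^T\theta^\circ p^\circ-(y^\circ)^T\theta^\circ p\\
&\le\tau\|y\|\,\beta^Tp^\circ+\tau\|y^\circ\|\,\beta^Tp
\le3\tau\|y^\circ\|\,\beta^Tp .
\end{align*}
The last inequality uses $\|y\|\le\beta^Tp/\gamma$ and $\beta^Tp^\circ\le2\gamma\|y^\circ\|$. All $g_a^\circ$ are nonnegative. Dropping the settled arms and dividing by $\|y^\circ\|\beta^Tp$ gives
\[
\sum_{a:\,\beta_a>0}q_a\,g_a^\circ\sqrt{k_a}\le3\tau .
\]
Call the credit $q_a$ \emph{useful} if $g_a^\circ\sqrt{k_a}\le6\tau$ at the start of the step. The credits sum to one. By Markov's inequality, the step hands out useful credit at least $1/2$.

\emph{Step 3: one phase.} We bound the useful credit over the whole run. Each unknown arm in $\I^*$ receives total credit less than $K_0$. An arm $a\in[K_0]\setminus\I^*$ receives useful credit only when $k_a\le144\tau^2/g_a^2$. After such a step, $z_a<144\tau^2/g_a^2+2$. Since $z_a$ starts at $1$, this arm receives useful credit less than $144\tau^2/g_a^2+1$ in all. The total useful credit is therefore less than
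\begin{equation}\label{eq:credit}
(L+1)K_0+K_0+144\tau^2H=2W .
\end{equation}

We claim that $\Phi<2^{-u}$ at the end of phase $u$. By induction, $\Phi\le2\gamma$ at the start of that phase, where $\gamma=2^{-u}$. If $\Phi\ge\gamma$ at its end, then by monotonicity Step~2 applies to all its $4W$ steps. They hand out useful credit at least $2W$, contradicting \eqref{eq:credit}.

\emph{Step 4: the output.} At the end, $\Phi<2^{-m}\le1/(2K\kappa)$. If some $a\in\I^*\cap[K_0]$ were not settled, then
\[
\Phi\ge\frac{p_a^\circ}{\sqrt{K_0}\,\|y^\circ\|}\ge\frac1{2\sqrt{K_0}\,\kappa},
\]
a contradiction. So the scout's final program is a restriction of the program for $\theta^\circ$, and it contains all of $\I^*$. Its only optimal basis is $\I^*$.
\end{proof}

For the rejection stage, put $i'=i-\lfloor i/10\rfloor$, so that $2\le i'\le K$ and $i'\ge0.9i$. We have $|\X|=L+i$ and $|\mathcal F_i|\le\lfloor i/10\rfloor$ in round $i$. Hence, if $\I^*\subset\X$ at the start of that round, then
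\begin{equation}\label{eq:free}
|\X\setminus(\I^*\cup\mathcal F_i)|\ge i'-1\ge1 .
\end{equation}

\begin{proof}[Proof of (a)]
If $j\le\log_2K$, then scout $j$ is run, with budget at least $M/(20j^2)$. By Lemma~\ref{lem:scout},
\begin{equation}\label{eq:scoutj}
\Pr(\J_j\ne\I^*)\le\bigO_L(K^2)\exp\Big(-\frac M{30000\,j^2m_jH}\Big).
\end{equation}
When $\J_j=\I^*$, no arm of $\I^*$ is removed in a round $i\ge10j(L+1)$. Call the other rounds \emph{exposed}. If $j>\log_2K$, call every round exposed.

In the first case, $\Psi\le L+m_j$, so every exposed round satisfies
\[
i\Psi\le10j(L+1)(L+m_j).
\]
This also holds in the second case, because then $i\le K<2^j$ and $\Psi\le(L+1)m_1$, so that $i\Psi\le2(L+1)m_j$. As $\rho^2\ge(L+2)/H$, every exposed round has
\begin{equation}\label{eq:exposed}
n_i\rho^2\ge\frac{0.09\,M}{j(L+m_j)H}.
\end{equation}

Suppose that $\I^*\subset\X$ at the start of an exposed round $i$ and that $\delta(\hat\theta(n_i))<\rho$. By Lemma~\ref{lem:stable}, $\I^*$ is empirically feasible, and every other empirically feasible basis has a strictly smaller value. So every arm of $\I^*$ outscores every arm outside it. By \eqref{eq:free}, the removed arm is outside $\I^*$. Round $2$ is exposed, so the same condition makes the final feasibility test succeed.

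By Lemma~\ref{lem:chi} and \eqref{eq:exposed}, the condition on $\delta$ fails in some exposed round with probability at most $\bigO_L(K^2)\exp\big(-M/(23j(L+m_j)H)\big)$. Adding \eqref{eq:scoutj} in the first case proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
We adapt the argument of \cite{TJNN}. Suppose that the algorithm errs, and that $\I^*$ is feasible for every $\hat\theta(n_i)$. Then there is a first round $i$ in which an arm of $\I^*$ is removed. The score of this arm is at least the empirical value of $\I^*$.

By \eqref{eq:free}, some unprotected arm $a\in\X\setminus\I^*$ has $\Delta_a\ge\Delta_{(L+i')}$. Its score is at least that of the removed arm. So some empirically feasible basis $\J\ni a$ has empirical value at least that of $\I^*$. These conditions involve only the columns in $\I^*\cup\J$. Hence
\begin{equation}\label{eq:over}
\big\|(\hat\theta(n_i)-\theta)_{(\I^*\cup\J)\cap[K_0]}\big\|\ge\Delta_\J\ge\Delta_{(L+i')}.
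\end{equation}
If instead $\I^*$ is not feasible for some $\hat\theta(n_i)$, then
\begin{equation}\label{eq:infeas}
\big\|(\hat\theta(n_i)-\theta)_{\I^*\cap[K_0]}\big\|\ge\Delta_0 .
\end{equation}
There are $\bigO_L(K^{L+2})$ pairs $(i,\J)$ in \eqref{eq:over} and fewer than $K$ rounds in \eqref{eq:infeas}. Each event involves at most $2(L+1)^2$ Gaussian entries. Finally,
\[
0.495\,n_i\ge\frac{0.495\cdot0.81\,M}{\Psi i'}\ge\frac{0.4\,M}{\Psi i'}\ge\frac65\cdot\frac{\tilde N}{i'}\ge\frac65\cdot\frac{\tilde N}{K}.
\]
Lemma~\ref{lem:chi} and a union bound give (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct three families. In each, all costs of types $l\ge2$ equal $-4^K$. They remain negative under every perturbation below, so their slacks are basic and their multipliers are zero. We describe arm $a$ by the point $(c_a,r_a)$, where $c_a=c_{1,a}$. We use the following case of \eqref{eq:criterion}.
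\begin{itemize}
\item[($*$)] Suppose that $c_a<0<c_{a'}$, that $r_a<r_{a'}$, and that all other points lie strictly below the line through the points $a$ and $a'$. Then the instance is regular, and the best mixed arm has support $\{a,a'\}$. The multiplier $\lambda$ is the slope of the line, and the reduced cost of each other arm is its vertical distance to the line.
\end{itemize}

\paragraph{Family A: small mixing weights.}
In $\theta^0$, arm $K$ is at $(-1,0)$ and each arm $a<K$ is at $(2^a-1,-2^{-a})$. Arm $K$ alone is optimal, so $\theta^0$ is regular with $\kappa=1$. For $k\in[K-1]$, obtain $\theta^k$ by changing $r_k$ to $+2^{-k}$.

Perturb each entry of $\theta^k$ by less than $\epsilon=2^{-k-1}$. The order of the costs is preserved, $c_K<0<c_k$, and $|r_K|<\epsilon<r_k$. An arm $a<k$ lies to the right of arm $K$ and has $r_a<-3\epsilon<r_K$. An arm $a$ with $k<a<K$ lies to the right of arm $k$ and has $r_a<\epsilon<r_k$. So ($*$) holds for the pair $(K,k)$. Thus $\theta^k$ is regular and $\rho\ge2^{-k-1}$.

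In $\theta^k$ itself, $p_{\min}=2^{-k}$ and $\lambda=4^{-k}$, so $\kappa\le2^{k+1}$. For $a\notin\{k,K\}$,
\[
G_a=4^{-k}2^a+2^{-a}\ge2^{-k}\,2^{|a-k|}.
\]
Summing over these arms, $\sum_ag_a^{-2}\le\frac{17}{16}\cdot\frac23\cdot4^k\le4^k$. Hence $H(\theta^k)\le(4L+9)4^k$. Also $\|\theta^k-\theta^0\|^2=4\cdot4^{-k}$. If the error probability at $\theta^0$ tends to zero, Lemma~\ref{lem:com} gives
\begin{equation}\label{eq:A}
\sum_{k=1}^{K-1}E_\phi(\theta^k)H(\theta^k)\le2(4L+9).
\end{equation}
With $H^*\le98H$, this proves (ii).

\paragraph{Family B: large multipliers.}
In $\theta^0$, arm $a$ is at $(4^a,4^Ka)$. This instance is infeasible. For $k\in[K-1]$, obtain $\theta^k$ by changing $c_k$ to $-4^k$.

Divide costs by $4^k$, and map each reward $r$ to $4^{-K}r-k$. In these coordinates arm $k$ is at $(-1,0)$, and arm $k+t$ is at $(4^t,t)$ for $t\ne0$. Perturbing each original entry by less than $4^k/10$ moves the two coordinates by less than $0.1$ and $0.025$, respectively. After such a perturbation:
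\begin{itemize}
\item $c_k<0<c_{k+1}$, and the slope from arm $k$ to arm $k+1$ is at least $0.95/5.2>1/6$;
\item for $t\ge2$, arm $k+t$ is to the right of arm $k$, and the slope between them is at most $(t+0.05)/(4^t+0.8)<1/8$;
\item for $t\le-1$, arm $k+t$ is to the right of arm $k$ and has a lower reward.
\end{itemize}
So ($*$) holds for the pair $(k,k+1)$. Thus $\theta^k$ is regular and $\rho\ge4^k/10$.

In $\theta^k$ itself, the optimal weights are $4/5$ and $1/5$, and $\lambda=4^{K-k}/5\ge4/5$. For $t\notin\{0,1\}$,
\[
g_{k+t}=\frac{\lambda}{\sqrt{1+\lambda^2}}\,4^k(4^t+1-5t)\ge\tfrac12\cdot4^k\cdot3|t| .
\]
Therefore $\sum_ag_a^{-2}\le2\cdot16^{-k}$ and $H(\theta^k)\le(100L+202)16^{-k}$. Also $\|\theta^k-\theta^0\|^2=4\cdot16^k$. For consistent $\phi$, Lemma~\ref{lem:com} gives $\sum_kE_\phi(\theta^k)H(\theta^k)\le2(100L+202)$. This proves (iii).

\paragraph{Family C: inactive constraints.}
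This family follows \cite{CL,Degenne}. In $\theta^0$, arm $a$ is at $(-4^K,-a)$. For $2\le k\le K$, obtain $\theta^k$ by changing $r_k$ to $+k$. All these instances are regular with $\kappa=1$.

In $\theta^k$ we have $\rho\ge k/2$ and $g_a=k+a$ for $a\ne k$. So $H(\theta^k)\le4(L+2)/k^2+1/k\le(2L+5)/k$. Also $\|\theta^k-\theta^0\|^2=4k^2$. If the error probability at $\theta^0$ tends to zero, Lemma~\ref{lem:com} gives
\begin{equation}\label{eq:C}
\sum_{k=2}^K\frac1k\,E_\phi(\theta^k)H(\theta^k)\le2(2L+5).
\end{equation}

\paragraph{Proof of (i).}
Let $V=\inf_{\theta\in\Theta(\bar\kappa)}E_\phi(\theta)H(\theta)$. We may assume $V>0$. Then the error probability tends to zero at the base instances of Families A and C, since both have $\kappa=1$. Inequality \eqref{eq:C} gives $V\log(2K)\le\bigO_L(1)$.

If $\bar\kappa\ge4$, the instances of Family A with $k\le\min\{K-1,\lfloor\log_2\bar\kappa\rfloor-1\}$ belong to $\Theta(\bar\kappa)$. Then \eqref{eq:A} gives $V\min\{K,\log\bar\kappa\}\le\bigO_L(1)$. For $\bar\kappa<4$, this follows from the previous bound. Since
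\[
\min\{K,\log(2K\bar\kappa)\}\le\log(2K)+\min\{K,\log\bar\kappa\}
\]
and $H^*\le98H$, the right inequality of (i) follows.

For the left inequality, Theorem~\ref{thm:upper}(a) with $j=1$ and Proposition~\ref{prop:H} give $E_{\SSR}H^*\ge c_L/\log(2K\bar\kappa)$ on $\Theta(\bar\kappa)$. Lemmas~\ref{lem:chi} and~\ref{lem:stable} give $E_{\USLP}\ge0.495\rho^2/K\ge0.99/(KH^*)$ on every regular instance.

\paragraph{Proof of (iv).}
Suppose that $\phi$ satisfies the stated inequality. Its error probability then tends to zero at the base instance of Family A, so \eqref{eq:A} applies.

Fix $t\ge3$ with $m_t/2\le K-1$. There are $m_t/4$ integers $k\in(m_t/4,m_t/2]$. For each of them,
\[
\log_2(2K\kappa(\theta^k))\le m_1+k+1\le m_t,
\]
so $j(\theta^k)\le t$. These values of $k$ contribute at least $c\,m_t/(4t(L+m_t))\ge c/(4(L+1)t)$ to the left side of \eqref{eq:sum}. The ranges of $k$ for different $t$ are disjoint. Since $m_t=2^{t-1}\lceil\log_22K\rceil$, the largest admissible $t$ tends to infinity with $K$. The harmonic series diverges, so \eqref{eq:sum} fails for large $K$, a contradiction. \qed

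\end{document}
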